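# Robustness of Minimum Distance Approximate Bayesian Computation: The Role of the Simulation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum distance approximate Bayesian computation (MD-ABC) compares observed and simulated empirical measures in a robust norm, and is expected to inherit the robustness of minimum distance estimators. We ask whether this robustness depends on how much is simulated, and find that a larger budget erodes it. Suppose there are $n$ observations, synthetic samples of size $m$, and $N$ simulations near the true parameter per accepted draw. For Hilbertian norms, under a growth condition, we obtain the exact asymptotic maximum bias over shrinking neighborhoods. It equals the maximum bias of maximum likelihood over those perturbations that lie within Kullback–Leibler divergence $(\log N)/m$ of the model. Unless minimum distance estimation is itself efficient, MD-ABC is optimally robust if and only if $m\gg n\log N$. Under gross errors, Cramér–von Mises ABC with $m=n$ Winsorizes the efficient influence function at level $1/\log N$. For a normal mean, its gross-error sensitivity grows like $\sqrt{2\log\log N}$.

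## 1 Introduction

Approximate Bayesian computation (ABC) is used for models that are easy to simulate but whose likelihood is hard to evaluate. It keeps the parameter values whose synthetic data resemble the observed data. Several recent versions measure resemblance by a distance between empirical measures, which removes the need to choose summary statistics (Bernton et al., 2019; Drovandi and Frazier, 2022).

Frazier (2020) proposed using the distances of robust statistics for this purpose, and called the method minimum distance ABC (MD-ABC). Estimators that minimize a Hilbertian distance, such as the Cramér–von Mises (CvM) distance, have the smallest possible bias over small neighborhoods of the model (Donoho and Liu, 1988). Theorem 4.3 of Frazier (2020) states that the MD-ABC posterior mean shares this optimality.

There is, however, a difference between the two procedures. A minimum distance estimator searches over the model, whereas ABC searches over samples from the model. Given enough attempts, the simulator will produce a sample that imitates the contamination in the data, and ABC will prefer that sample. This suggests a question that appears not to have been asked: *how robust is MD-ABC as a function of the number of simulations?*

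Existing theory does not answer it. The concentration bounds of Bernton et al. (2019) and Legramanti et al. (2025) allow misspecification, but they concern tolerances above the sampling noise and do not identify the bias. Li and Fearnhead (2018) and Frazier et al. (2018, 2020) obtain limit laws, including some at small tolerances, for a fixed number of summaries. The closest idea is in Dewaskar et al. (2023). They show that, at a fixed tolerance, the coarsened likelihood of Miller and Dunson (2019) is governed by the Kullback–Leibler (KL) divergence between the model and a ball around the data. The same large deviation mechanism (Csiszár, 1984) operates here, but at the scale $n^{-1/2}$ and with the divergence fixed by the budget.

Section 2 defines the budget. In Section 3 we obtain the exact maximum bias of MD-ABC in terms of a modulus of continuity that runs from the Donoho–Liu bound, at small budgets, to the bias of maximum likelihood, at large ones. It follows that the optimality stated in Frazier (2020) fails in general when the synthetic and observed samples have equal size. We determine how large the synthetic samples must be to restore it. We also evaluate the modulus for the CvM distance and find the influence of gross errors. Section 4 gives examples, and the proofs are in the Appendix.

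## 2 Minimum Distance ABC with a Budget

### 2.1 Models and Norms

Let $\{\mu_\theta:\theta\in\Theta\subset\mathbb R^d\}$ be a model for independent observations in $\mathcal Y$, with prior $\Pi$, and write $\mu f=\int f\,d\mu$. Let $\mathbb M$ be the joint law of $\theta\sim\Pi$ and $z_{1:m}\sim\mu_\theta^m$. The empirical measures of $z_{1:m}$ and of the observations $y_{1:n}$ are $\hat\mu_z$ and $\hat\mu_n$.

Let $\phi$ be a measurable map from $\mathcal Y$ to the unit ball of a separable Hilbert space $(\mathbb H,\|\cdot\|)$, and put
$$\|\mu-\nu\|_{\mathcal P}=\|\mu\phi-\nu\phi\|.$$
The choice $\phi(y)=1_{[y,\infty)}\in L^2(\lambda)$, for a probability measure $\lambda$ on the line, gives the CvM norm with weight $\lambda$. Maximum mean discrepancies with bounded kernels also have this form.

### 2.2 The Simulation Budget

In practice the tolerance is usually set by keeping a given fraction of the simulations (see Frazier et al., 2018, Section 6). For a probability measure $Q$, which may be $\hat\mu_n$, define
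$$\epsilon(Q)=\inf\{\epsilon\ge0:\ \mathbb M(\|\hat\mu_z-Q\|_{\mathcal P}\le\epsilon)\ge p_n\},\qquad p_n=\frac{1}{Nn^{d/2}}.\tag{1}$$
The MD-ABC posterior is the law of $\theta$ under $\mathbb M$ given $\|\hat\mu_z-Q\|_{\mathcal P}\le\epsilon(Q)$. Its mean is $\bar T(Q)$.

A prior draw falls within $n^{-1/2}$ of a given point with probability of order $n^{-d/2}$. Up to a constant, $N=N_n$ is therefore the number of such draws per accepted draw. We call $N$ the *budget*. It enters the results through
$$R_n=\Big(\frac{2n\log N}{m}\Big)^{1/2}.$$

## 3 Theoretical properties

Fix $\theta_\star$ and put $\mu_\star=\mu_{\theta_\star}$. We write $\|\cdot\|_2$ for the norm of $L^2(\mu_\star)$, $L^2_0$ for its mean-zero subspace, and $\mathcal W_1$ for the Wasserstein distance of order one. The notation $a_n\sim b_n$ means $a_n/b_n\to1$, and $a_n\lesssim b_n$ means $a_n=O(b_n)$. Define $A:L^2_0\to\mathbb H$ and its adjoint by
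$$Av=\mu_\star(v\phi),\qquad A^*g=\langle g,\phi-\mu_\star\phi\rangle.$$

**Assumption 3.1.** On a closed ball $U\subset\Theta$ centered at $\theta_\star$, the $\mu_\theta$ have positive densities $f_\theta$ with respect to a common measure, and $\ell_\theta=\log f_\theta$ is twice continuously differentiable in $\theta$. Moreover, $1+|\dot\ell_\theta|+|\ddot\ell_\theta|\le M$ on $U$, for a function $M$ with $\sup_{\theta\in U}\mu_\theta M^k<\infty$ for all $k$.

Write $s=\dot\ell_{\theta_\star}$, $I_\star=\mu_\star(ss^\top)$ and $\dot\xi=(As_1,\dots,As_d)^\top$.

**Assumption 3.2.** The Gram matrix $H_\star$ of $\dot\xi$ is non-singular, and $\inf_{|\theta-\theta_\star|>\delta}\|\mu_\theta-\mu_\star\|_{\mathcal P}>0$ for all $\delta>0$.

**Assumption 3.3.** The prior has a finite mean. On $U$ it has a positive, continuously differentiable density $\varpi$.

**Assumption 3.4.** $m\ge n$, $N\to\infty$ and $\log N\lesssim\log n$.

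**Remark 3.1.** The densities are used only in the analysis. Assumption 3.2 implies that $I_\star$ is non-singular. Assumption 3.4 allows every diverging budget that grows at most polynomially in $n$.

### 3.1 Maximum Bias

Fix $c\ne0$ and consider inference on $c^\top\theta$. The efficient influence function is $\psi=c^\top I_\star^{-1}s$, with variance $\sigma_\psi^2=c^\top I_\star^{-1}c$. Let $\mathcal L_n(Q)$ be the MD-ABC posterior law of $\sqrt n\,c^\top(\theta-\theta_\star)$. Its mean and the maximum bias are
$$b_n(Q)=\sqrt n\,c^\top\{\bar T(Q)-\theta_\star\},\qquad B_n(r)=\sup\{|b_n(Q)|:\|Q-\mu_\star\|_{\mathcal P}\le r/\sqrt n\}.$$

**Definition 3.1.** For $r>0$ and $R\ge0$, let
$$\mathcal V_R=\{t^\top s+w:\ t\in\mathbb R^d,\ w\in L_0^2,\ w\perp s,\ \|w\|_2\le R\},$$
$$\omega(r,R)=\sup\{\mu_\star(\psi v):\ v\in\mathcal V_R,\ \|Av\|\le r\}.$$

To interpret this, consider the perturbation $(1+v/\sqrt n)\mu_\star$ with $v=t^\top s+w$. Its distance from $\mu_\star$ is $\|Av\|/\sqrt n$. To first order it shifts the maximum likelihood estimator of $c^\top\theta$ by $\mu_\star(\psi v)/\sqrt n$, and its KL divergence from the model is $\|w\|_2^2/(2n)$. Thus $v\in\mathcal V_{R_n}$ says that this divergence is at most $(\log N)/m$.

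The modulus is nondecreasing in each argument, and $\omega(r,R)=r\,\omega(1,R/r)$. The value $\omega(r,0)=r(c^\top H_\star^{-1}c)^{1/2}$ is the Donoho–Liu bound, which the minimum distance estimator attains. Our lower bound requires a growth condition.

**Assumption 3.5.** $\sup_{R\ge0}\omega(\eta,R)/\omega(1,R)\to0$ as $\eta\to0$.

By Potter's bounds (Bingham et al., 1987, Theorem 1.5.6), this holds if $\omega(1,\cdot)$ is regularly varying with index less than one. In particular it holds if $\omega(1,\cdot)$ is bounded.

**Theorem 3.1.** *Let Assumptions 3.1–3.4 hold, let $1\lesssim r_n\lesssim\log N$, and put $\omega_n=\omega(r_n,R_n)$. For (ii) and (iii), let Assumption 3.5 hold as well.*

*(i) $\limsup_n B_n(r_n)/\omega_n\le1$.*

*(ii) Suppose that $x_n=\sqrt n(Q_n-\mu_\star)\phi$ has norm at most $r_n$, and that $v_n\in\mathcal V_{R_n}$ satisfies*
$$\|x_n-Av_n\|\le\inf_{v\in\mathcal V_{R_n}}\|x_n-Av\|+o(r_n).\tag{2}$$
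*Then*
$$\mathcal W_1\Big(\mathcal L_n(Q_n),\ \mathcal N\big(\mu_\star(\psi v_n),\,n\sigma_\psi^2/m\big)\Big)=o(\omega_n).$$

*(iii) $B_n(r_n)\sim\omega_n$. If $\omega_n\to\infty$, there are laws $Q_n$ with $\|Q_n-\mu_\star\|_{\mathcal P}\le r_n/\sqrt n$ such that $b_n(\hat\mu_n)/\omega_n\to1$ in probability when $y_{1:n}\sim Q_n^n$.*

**Remark 3.2.** Part (ii) says that MD-ABC acts in two stages. It first projects the data, in the chosen norm, onto the distributions that the simulator can imitate within the budget. It then applies maximum likelihood to the projection. The robust norm protects only against the part of the contamination that is too expensive to imitate.

The minimum distance estimator has influence function $A^*g_0$, where $g_0=c^\top H_\star^{-1}\dot\xi$.

**Corollary 3.1.** *Let Assumptions 3.1–3.5 hold and fix $r>0$. If $A^*g_0\ne\psi$, then*
$$B_n(r)\to r(c^\top H_\star^{-1}c)^{1/2}\quad\text{if and only if}\quad \frac{m}{n\log N}\to\infty.$$
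*If $\psi$ is not essentially bounded and $m=o(n\log N)$, then $B_n(r)\to\infty$.*

**Remark 3.3.** For fixed $r$, the least favorable laws in the proof satisfy $\sqrt n\,\epsilon(Q_n)\to0$. This is a deterministic tolerance sequence in the regime considered by Frazier (2020). With $m=n$, the conclusion of Theorem 4.3(iii) of that paper therefore fails in the examples of Section 4.

That paper also suggests taking $m>n$ to reduce simulation noise. Corollary 3.1 gives a further reason to do so, and the size required. There is a price: when $R_n\to0$, Theorem 3.1(ii) shows that the posterior has spread $o(n^{-1/2})$, so it no longer reflects sampling uncertainty.

### 3.2 The Cramér–von Mises Distance

Now let $\mathcal Y$ be an open interval on which $\mu_\star$ has a continuous, strictly increasing distribution function. Use the CvM norm with weight $\mu_\star$. After the probability integral transform, $\mathcal Y=(0,1)$ and $\mu_\star$ is uniform. We regard $\psi$ as a function on $(0,1)$, and assume in the rest of this section that it is continuously differentiable.

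**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold. Let $L$ be positive, continuous and slowly varying on $[2,\infty)$, and suppose that, as $u\downarrow0$,*
$$\frac{u\psi'(u)}{L(1/u)}\to-a_0,\qquad\frac{u\psi'(1-u)}{L(1/u)}\to a_1,\qquad a:=(a_0^2+a_1^2)^{1/2}>0.$$
*Then Assumption 3.5 holds and, as $R/r\to\infty$,*
$$\omega(r,R)\sim\pi a\,L(R/r)\sqrt{rR/2}.$$

**Remark 3.4.** Up to the slowly varying factor, the maximum bias grows like $\sqrt r$ for $1\lesssim r\ll R_n$. It agrees with the linear bias curve of the minimum distance estimator only for $r\gg R_n$. The loss of robustness is thus largest, in relative terms, for mild misspecification.

### 3.3 Gross Errors

In the same setting, suppose that the data are sampled from
$$Q_n=(1-r/\sqrt n)\mu_\star+(r/\sqrt n)\nu_n,\tag{3}$$
where $r\ge0$ is fixed and the laws $\nu_n$ are arbitrary. Here we can treat the CvM distance weighted by the data, as in Definition 3.2 of Frazier (2020):
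$$D=\Big\{\int(F_z-F_n)^2\,d\hat\mu_n\Big\}^{1/2},$$
where $F_z$ and $F_n$ are the two empirical distribution functions. Define the Winsorized influence function
$$\psi_\delta(u)=\psi\big(\min\{\max(u,\delta),1-\delta\}\big).$$

**Theorem 3.3.** *Let Assumptions 3.1–3.4 hold, and run MD-ABC with $D$ in place of the norm, both in (1) and in the acceptance rule. Suppose that $R_n\to\infty$ and that $u(1-u)\psi'(u)$ is bounded. Let $\delta_n\asymp R_n^{-2}$ and $\Delta_n=\sqrt n(\hat\mu_n-\mu_\star)\psi_{\delta_n}$. Then, under (3),*
$$\mathcal W_1\big(\mathcal L_n(\hat\mu_n),\ \mathcal N(\Delta_n,\,n\sigma_\psi^2/m)\big)=O_p(1),\qquad \Delta_n-r\,\nu_n\psi_{\delta_n}\Rightarrow\mathcal N(0,\sigma_\psi^2).$$
*If $u(1-u)\psi'(u)\to0$ at both endpoints, then $O_p(1)$ can be replaced by $o_p(1)$.*

**Remark 3.5.** For $m=n$, an extreme outlier is treated as an observation at the $1/\log N$ or $1-1/\log N$ quantile of the model. The largest shift that gross errors can cause is $r\|\psi_{\delta_n}\|_\infty$, up to the stated error. The budget plays the part of the tuning constant in the estimator of Huber (1964).

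## 4 Examples

In this section $m=n$ and $r>0$ is fixed.

### 4.1 Example: Normal Model

Consider the normal model with unknown mean and standard deviation, the latter having true value $\sigma$. Assumptions 3.1 and 3.2 hold with $M(y)=C(1+y^2)$.

For the mean, $\psi(u)=\sigma\Phi^{-1}(u)$, so that $L(x)=(2\log x)^{-1/2}$ and $a=\sqrt2\sigma$. For the standard deviation, $\psi(u)=\sigma\{\Phi^{-1}(u)^2-1\}/2$, so that $L=1$ and $a=\sqrt2\sigma$. Theorems 3.1–3.3 give the following asymptotic equivalents.

| Target | Maximum bias $B_n(r)$ | Largest shift under gross errors |
|---|---|---|
| Mean | $\pi\sigma\sqrt r\,(2\log N)^{1/4}/\sqrt{\log\log N}$ | $r\sigma\sqrt{2\log\log N}$ |
| Standard deviation | $\pi\sigma\sqrt r\,(2\log N)^{1/4}$ | $r\sigma\log\log N$ |

All four quantities are bounded for the minimum distance estimator and infinite for maximum likelihood. Their growth is slow: $\sqrt{2\log\log N}$ is about $2.0$ at $N=10^3$ and $2.6$ at $N=10^{12}$. This is consistent with the resistance to outliers seen in the experiments of Frazier (2020).

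### 4.2 Example: Mixture Model

The main example of Frazier (2020) is a mixture of two normal laws with opposite means. The true means are $\mp2$, the weights are equal, and $\sigma_1=\sigma_2=1$. Fix the labels by requiring the first mean to be negative. Assumptions 3.1 and 3.2 then hold with $M(y)=C(1+y^4)$.

In each tail one scale score behaves like $y^2$, and the other scores grow at most linearly. Mills' ratio gives $L=1$, $a_0=2(I_\star^{-1}c)_{\sigma_1}$ and $a_1=2(I_\star^{-1}c)_{\sigma_2}$. For either scale parameter $a>0$, because $I_\star^{-1}$ has a positive diagonal. Its maximum bias therefore diverges like $(\log N)^{1/4}$, and its gross-error sensitivity like $\log\log N$.

## 5 Discussion

The robustness of MD-ABC depends on the ratio $n\log N/m$ as well as on the norm. Lowering the acceptance rate moves the method away from minimum distance estimation and toward maximum likelihood, and enlarging the synthetic sample moves it back. A numerical study of robustness should therefore report both quantities.

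The results have several limits. They concern independent data, smooth models and the ABC target without Monte Carlo error. They do not cover the Wasserstein distance or the kernel-smoothed Hellinger distance. The upper bound in Theorem 3.1 holds for every norm of Section 2.1, but we have evaluated the modulus only for the CvM norm. Finally, the limits are approached on logarithmic scales, and we have not examined their accuracy in small samples.

## A Proofs of main results

Constants $C,c_0,c_1>0$ may change between occurrences. Put
$$t=\sqrt n(\theta-\theta_\star),\qquad Z=\sqrt n(\hat\mu_z-\mu_\theta),\qquad V=\sqrt n(\hat\mu_z-\mu_\star)\phi.$$
For $\theta$ in the interior of $U$, Assumption 3.1 and Taylor's formula for $f_\theta$ give $\mu_\theta\dot\ell_\theta=0$, $\mu_\theta\ddot\ell_\theta\to-I_\star$ as $\theta\to\theta_\star$, and
$$\int M^k\,d|\mu_\theta-\mu_\star|\le C_k|\theta-\theta_\star|,\qquad V=t^\top\dot\xi+Z\phi+O(|t|^2/\sqrt n).\tag{4}$$

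Call a sequence of sets $\mathcal A\subset\mathcal Y^m$ *admissible* if $\mathbb M(\mathcal A)\ge p_n$ and $\sup_{\mathcal A}\|V\|\lesssim\log N$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one on the unit ball and zero outside the ball of radius two. Let $\tau=C_0\log N$, with $C_0$ large. For admissible $\mathcal A$, let $\mathsf P$ be the probability measure proportional to $\chi(t/\tau)1_{\mathcal A}\,d\mathbb M$, with expectation $\mathsf E$.

Lemma A.1 allows us to replace the ABC posterior by the law of $\theta$ under $\mathsf P$. It and the other lemmas used below are proved in Section A.1.

### Proof of Theorem 3.1

**Step 1: duality.** As in optimal recovery (Donoho, 1994), the modulus has a dual form. With $e_g=A^*g-\psi$,
$$\omega(r,R)=\min\{r\|g\|+R\|e_g\|_2:\ g\in\mathbb H,\ \langle g,\dot\xi\rangle=c\}.\tag{5}$$
To see this, let
$$\mathcal K=\{Aw+h:\ w\in L^2_0,\ w\perp s,\ \|w\|_2\le R,\ \|h\|\le r\}.$$
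This is a bounded, convex, symmetric neighborhood of zero, and $\omega(r,R)=\sup\{c^\top t:t^\top\dot\xi\in\mathcal K\}$. By the Hahn–Banach theorem, this supremum is the minimum of $\sup_{\mathcal K}\langle g,\cdot\rangle$ over $g$ with $\langle g,\dot\xi\rangle=c$. For such $g$ we have $\mu_\star(sA^*g)=c$, so $e_g$ is the component of $A^*g$ orthogonal to $s$. This gives (5).

Since $H_\star$ is non-singular, every $v\in\mathcal V_R$ with $\|Av\|\le r$ has $\|v\|_2\le C(r+R)$. Hence $\omega(r,R)\le C(r+R)$, and the supremum defining $\omega$ is attained by weak compactness.

**Step 2: the tolerance.** Take any sequence $Q_n$ with $\|x_n\|\le r_n$. The set $A\mathcal V_{R_n}$ is convex. It is closed, being the sum of a finite-dimensional space and a weakly compact set. Let $x^\circ=A(t_0^\top s+w)$ be the projection of $x_n$ onto it, and let $\zeta=x_n-x^\circ$. The point $x^\circ$ maximizes $\langle\zeta,\cdot\rangle$ over $A\mathcal V_{R_n}$, so
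$$\langle\zeta,\dot\xi\rangle=0,\qquad\langle\zeta,x^\circ\rangle=R_n\|A^*\zeta\|_2,\qquad\|x^\circ\|^2+2\langle\zeta,x^\circ\rangle+\|\zeta\|^2\le r_n^2.\tag{6}$$
In particular $|t_0|\lesssim\log n$.

Fix $\eta\in(0,1)$ and put $\rho=1-\eta$. For $|t-\rho t_0|\le\eta$, let $\tilde\mu$ be the law that Lemma A.4 associates with $t$ and $\rho w$.

Under $\mu_\star^m$, the central limit theorem in $\mathbb H$ gives $\sqrt m(\hat\mu_z-\mu_\star)\phi\Rightarrow\mathbb G$, a centered Gaussian element with covariance $AA^*$. Under $\tilde\mu^m$, the sum $\sqrt m(\hat\mu_z-\tilde\mu)\phi$ has the same limit, uniformly in $t$. Indeed, under a maximal coupling of each observation, the mean square difference of the two sums is $O(\|\tilde\mu-\mu_\star\|_{TV})=o(1)$.

Centered balls have positive probability under $\mathbb G$, and $m\ge n$. So the event $\{\sqrt n\|(\hat\mu_z-\tilde\mu)\phi\|\le\eta\}$ has $\tilde\mu^m$-probability bounded away from zero. On this event $\|V-\rho x^\circ\|\le C\eta$. Applying Lemma A.4 and integrating over $t$, we get, for some $c_\eta>0$ and large $n$,
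$$\mathbb M(\|V-\rho x^\circ\|\le C\eta)\ge c_\eta\,n^{-d/2}N^{-\rho-o(1)}\ge p_n.$$
Thus $\sqrt n\,\epsilon(Q_n)\le\|\zeta\|+\eta r_n+C\eta$. As $\eta$ is arbitrary,
$$\sqrt n\,\epsilon(Q_n)\le\|\zeta\|+o(r_n).\tag{7}$$
In particular, the acceptance region is admissible.

**Step 3: accepted samples lie near the projection.** We have
$$\|V-x^\circ\|^2=\|V-x_n\|^2-\|\zeta\|^2+2\langle\zeta,V-x^\circ\rangle.$$
By (7), the first two terms on the right sum to at most $o(r_n^2)$ on the acceptance region. By (4) and (6), $\langle\zeta,V\rangle=Z(A^*\zeta)+o(1)$ under $\mathsf P$. Lemma A.2 and (6) then give
$$\mathsf E\langle\zeta,V\rangle\le(1+o(1))R_n\|A^*\zeta\|_2+o(1)=\langle\zeta,x^\circ\rangle+o(r_n^2).$$
Therefore
$$\mathsf E\|V-x^\circ\|^2=o(r_n^2).\tag{8}$$

**Part (i).** Fix $\eta\in(0,1]$ and let $g$ attain (5) at $(\eta r_n,R_n)$. Then $\|g\|\lesssim\log n$, so Lemma A.2 applies to $e_g$. By (4), under $\mathsf P$,
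$$c^\top t+Z\psi=\langle g,V\rangle-Ze_g+o(1).\tag{9}$$
Take $\eta=1$. Lemma A.3 gives $\mathsf EZ\psi\to0$, while (6) and (8) give $\mathsf E\|V\|\le(1+o(1))r_n$. Hence
$$|b_n(Q_n)|\le(1+o(1))\{r_n\|g\|+R_n\|e_g\|_2\}+o(1)=(1+o(1))\omega_n,$$
where we used $\omega_n\ge\omega(r_n,0)\gtrsim1$. The sequence $Q_n$ was arbitrary, so (i) follows.

**Part (ii).** By (2) and the projection inequality,
$$\|Av_n-x^\circ\|^2\le\|x_n-Av_n\|^2-\|\zeta\|^2=o(r_n^2).$$
With (8), this gives $\mathsf E\|V-Av_n\|\le\eta r_n$ for large $n$. Since $e_g\perp s$,
$$|\langle g,Av_n\rangle-\mu_\star(\psi v_n)|=|\mu_\star(e_gv_n)|\le R_n\|e_g\|_2.$$
So (9) and Lemma A.2 give, for large $n$,
$$\mathsf E|c^\top t+Z\psi-\mu_\star(\psi v_n)|\le\eta r_n\|g\|+(2+o(1))R_n\|e_g\|_2+o(1)\le3\,\omega(\eta r_n,R_n).$$
By Assumption 3.5 and homogeneity, the left side is $o(\omega_n)$. Lemma A.3 now yields (ii).

**Part (iii).** Let $v$ attain $\omega_n$, so that $\|v\|_2\lesssim\log n$. Let $\bar v$ be $v1\{|v|\le n^{1/4}\}$ minus its $\mu_\star$-mean. Then $\|A\bar v-Av\|\le2\|v\|_2^2n^{-1/4}=o(1)$. Put
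$$Q_n=(1+\gamma_n\bar v/\sqrt n)\mu_\star,\qquad\gamma_n=\min(1,r_n/\|A\bar v\|)\to1.$$
For large $n$ this is a probability measure, with $\|x_n\|\le r_n$ and $\|x_n-Av\|=o(r_n)$. Part (ii) gives $b_n(Q_n)\sim\omega_n$, and with (i) we obtain $B_n(r_n)\sim\omega_n$.

Now let $\omega_n\to\infty$ and sample from $Q_n$. As in Step 2, $X_n=\sqrt n(\hat\mu_n-Q_n)\phi\Rightarrow\mathbb G$. So $\|x_n+X_n\|\le Kr_n$ with probability close to one when $K$ is large, and $\omega(Kr_n,R_n)\le K\omega_n$. Part (ii) holds for every sequence of measures, so it applies to $\hat\mu_n$. It therefore suffices to find $v'\in\mathcal V_{R_n}$ with
$$\|x_n+X_n-Av'\|=o_p(r_n),\qquad\mu_\star(\psi v')\sim\omega_n.$$

Passing to subsequences, either $r_n\to\infty$ or $R_n\to\infty$. In the first case take $v'=v$. In the second, choose $k_n\to\infty$ with $k_n=o(\min(R_n,\omega_n))$. Almost surely $\mathbb G$ lies in the closure of the range of $A$. Hence there are $h_n\in L^2_0$ with $\|h_n\|_2\le k_n$ and $\|X_n-Ah_n\|=o_p(1)$. Take $v'=(1-k_n/R_n)v+h_n$. ∎

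### Proof of Corollary 3.1

The vector $g_0$ is the unique solution of $\langle g,\dot\xi\rangle=c$ of least norm. By (5),
$$r\|g_0\|\le\omega(r,R)\le r\|g_0\|+R\|e_{g_0}\|_2.$$
For $R>0$, equality on the left forces the minimizer in (5) to be $g_0$, and forces $e_{g_0}=0$. Since $\omega(r,\cdot)$ is nondecreasing, the first claim follows from Theorem 3.1(iii).

If $\omega(r,R)$ stays bounded as $R\to\infty$, the minimizers in (5) are bounded and satisfy $\|e_g\|_2\to0$. A weak limit point $g$ then has $A^*g=\psi$, so $\psi$ is essentially bounded. This proves the second claim. ∎

### Proof of Theorem 3.2

By homogeneity take $r=1$. Here $Av(u)=\int_0^uv$. If $v_j$ are the coefficients of $v$ in the basis $\sqrt2\cos(\pi ju)$, $j\ge1$, then $\|Av\|^2=\sum_jv_j^2/(\pi j)^2$.

Let $v=t^\top s+w\in\mathcal V_R$ with $\|Av\|\le1$. Split the series for $I_\star t=\mu_\star(sv)$ at a fixed index $J$. The head is $O(J)$. The tail is at most $\|v\|_2\le C(1+R)$ times a factor that vanishes as $J\to\infty$. Hence $|t|=o(R)$ and $\|v\|_2\le(1+o(1))R$, uniformly in $v$. It is therefore enough to prove the formula for
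$$\Omega(\psi)=\sup\{\mu_\star(\psi v):v\in L^2_0,\ \|Av\|\le1,\ \|v\|_2\le R\},$$
which is a seminorm in $\psi$.

Consider first
$$\psi^0(u)=-a_0\log\{2\sin(\pi u/2)\}-a_1\log\{2\cos(\pi u/2)\},$$
whose coefficients are $\psi^0_j=\{a_0+(-1)^ja_1\}/(\sqrt2j)$. We follow Hardy's proof of Carlson's inequality. With $q_j=R^{-2}+(\pi j)^{-2}$, the constraints give $\sum q_jv_j^2\le2$. By Cauchy–Schwarz, $\Omega(\psi^0)\le\sqrt{2\Sigma}$, where
$$\Sigma=\sum_j\frac{(\psi_j^0)^2}{q_j}=\sum_j\frac{\{a_0+(-1)^ja_1\}^2R^2}{2(j^2+R^2/\pi^2)}\sim\frac{\pi^2a^2R}{4}.$$
The choice $v_j=\sqrt{2/\Sigma}\,\psi_j^0/q_j$ gives the value $\sqrt{2\Sigma}$. It also has $\|Av\|\to1$ and $\|v\|_2/R\to1$, because $(1+y^2)^{-2}$ and $y^2(1+y^2)^{-2}$ have equal integrals over $(0,\infty)$. Thus $\Omega(\psi^0)\sim\pi a\sqrt{R/2}$.

Now let $\psi^1=\psi-L(R)\psi^0$. Feasible $v$ satisfy $|Av(u)|\le R\sqrt{\min(u,1-u)}$, so integration by parts gives $\mu_\star(\psi^1v)=-\int(\psi^1)'Av$. For $u=y/R\le1/2$, write $u(\psi^1)'(u)=L(R)\kappa_R(y)$. Then $\kappa_R\to0$ pointwise, and Potter's bounds give $|\kappa_R(y)|\le C\max(y,1/y)^{1/4}$.

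Use the pointwise bound on $Av$ for $u\le1/R$, and Cauchy–Schwarz for $u>1/R$. This gives
$$\int_0^{1/2}|(\psi^1)'Av|\le L(R)\sqrt R\,\Big\{\int_0^1\frac{|\kappa_R(y)|}{\sqrt y}\,dy+\Big(\int_1^{R/2}\frac{\kappa_R(y)^2}{y^2}\,dy\Big)^{1/2}\Big\}.$$
The braces tend to zero by dominated convergence, and the interval $(1/2,1)$ is treated in the same way. Hence $\Omega(\psi^1)=o(L(R)\sqrt R)$, which proves the formula. It shows that $\omega(1,\cdot)$ is regularly varying with index $1/2$, so Assumption 3.5 holds. ∎

### Proof of Theorem 3.3

Put $x=\sqrt n(\hat\mu_n-\mu_\star)\phi$ and $G=F_z-F_n$, so that $V-x=\sqrt n\,G$.

**Step 1: comparison of the two weights.** Divide $(0,1)$ into $k=\lceil n^{3/4}\rceil$ equal cells $I_j$, and let $q_j=\hat\mu_n(I_j)$. With probability tending to one, every cell contains between $n/(2k)$ and $2n/k$ uncontaminated observations, and at most $(r+1)\sqrt n$ observations are contaminated. On this event $k^{-1}\sum q_j^2=O(k^{-2})$.

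For $u\in I_j$ and $u'\in I_{j+1}$, monotonicity of $F_z$ gives $G(u)\le G(u')+q_j+q_{j+1}$. Also $G\le q_k$ on $I_k$ and $G\ge-q_1$ on $I_1$. Treating the positive and negative parts of $G$ separately, we get, for every synthetic sample,
$$\frac1k\sum_j\sup_{I_j}G^2\le\frac2k\sum_j\inf_{I_j}G^2+O(k^{-2}).$$
Consequently,
$$\|V-x\|^2\le4nD^2+Cn^{-1/2},\qquad nD^2\le4\|V-x\|^2+Cn^{-1/2}(1+\|V-x\|_\infty^2).\tag{10}$$

**Step 2: the tolerance.** Let $x_{[j]}$ be the coefficients of $x$ in the basis $\sqrt2\sin(\pi ju)$. The $j$th coefficient of $\phi(y)$ is bounded by $1/j$ in absolute value, so $\mathbb Ex_{[j]}^2\le C/j^2$ under (3).

Fix a small $\eta>0$, let $J=\lfloor\eta R_n^2\rfloor$, and put
$$w(u)=\sum_{j\le J}\pi j\,x_{[j]}\sqrt2\cos(\pi ju).$$
Then $\mathbb E\|w\|_2^2\le CJ$ and $\mathbb E\|x-Aw\|^2\le C/J$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|x\|_\infty\le C$. So, with probability at least $1-C\eta-o(1)$, the inequalities (10) hold and
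$$\|w\|_2\le R_n/2,\qquad\|x-Aw\|\le(\eta R_n)^{-1},\qquad\|x\|_\infty\le\eta^{-1}.$$
The remaining estimates are uniform over such data.

For $|t|\le1/R_n$, apply Lemma A.4 to $t$ and $w$ with $\rho=1/2$. Let $\tilde F$ be the distribution function of $\tilde\mu$, which is continuous, and let
$$E=\{\sqrt m\,\|F_z-\tilde F\|_\infty\le5/\sqrt{\log N}\}.$$
Kolmogorov's formula gives $\Pr(\|\mathbb B\|_\infty\le y)\ge e^{-\pi^2/(8y^2)}$ for a Brownian bridge $\mathbb B$ and small $y$. By Komlós et al. (1975), the uniform empirical process $\alpha_m$ can be coupled with $\mathbb B$ so that
$$\Pr(\sqrt m\,\|\alpha_m-\mathbb B\|_\infty>C\log m+y)\le Ce^{-c_1y}\qquad(y>0).$$
Hence, for large $n$,
$$\tilde\mu^m(E)\ge N^{-\pi^2/128}-Ce^{-c_1\sqrt{n/\log n}}\ge N^{-1/8},$$
and Lemma A.4 gives $\mu_\theta^m(E)\ge N^{-3/4-o(1)}$.

Since $R_n^2\le2\log N$, on $E$ we have $\|V-x\|\le C_\eta/R_n$ and $\|V-x\|_\infty\le C_\eta R_n$. By (10), $\sqrt nD\le K/R_n$ on $E$, for a constant $K=K_\eta$. Integrating over $t$,
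$$\mathbb M(\sqrt nD\le K/R_n)\gtrsim n^{-d/2}R_n^{-d}N^{-3/4-o(1)}\gg p_n.$$
So the tolerance is at most $K/(R_n\sqrt n)$. By (10) again, $\|V-x\|\le3K/R_n$ on the acceptance region, which is therefore admissible.

**Step 3: the expansion.** Let $g=-\psi'_{\delta_n}$ and $e=\psi_{\delta_n}-\psi$. Integrating the bound on $\psi'$ gives
$$\|g\|\le\kappa_nR_n,\qquad\|e\|_2\le\kappa_n/R_n,\qquad\|\psi_{\delta_n}\|_\infty\lesssim\log R_n.$$
Here $\kappa_n=O(1)$ in general, and $\kappa_n=o(1)$ if $u(1-u)\psi'(u)$ vanishes at both endpoints.

Up to an additive constant, $\langle g,\phi\rangle=\psi_{\delta_n}$. Thus $\langle g,x\rangle=\Delta_n$ and $\langle g,\dot\xi\rangle=c+\mu_\star(es)$. By (4), under $\mathsf P$,
$$c^\top t+Z\psi-\Delta_n=\langle g,V-x\rangle-Ze-t^\top\mu_\star(es)+o(1).$$
Pairing (4) with each $\dot\xi_j$ and applying Lemma A.2 to $A^*\dot\xi_j$ shows that $\mathsf E|t|\lesssim R_n$. By Step 2 and Lemma A.2, the right side of the last display therefore has $\mathsf E|\cdot|\le C_\eta\kappa_n+o(1)$. Lemmas A.1 and A.3 give the claims about $\mathcal W_1$, since $\eta$ was arbitrary.

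Finally,
$$\Delta_n=\sqrt n(\hat\mu_n-Q_n)\psi_{\delta_n}+r(\nu_n-\mu_\star)\psi_{\delta_n}.$$
Here $\mu_\star\psi_{\delta_n}\to0$, the variance of $\psi_{\delta_n}$ under $Q_n$ tends to $\sigma_\psi^2$, and $\|\psi_{\delta_n}\|_\infty=o(\sqrt n)$. The Lindeberg theorem completes the proof. ∎

### A.1 Additional Lemmas

Assumptions 3.1–3.4 are in force and $\mathcal A$ is admissible. The error terms depend on $\mathcal A$, $e$, $t$ and $w$ only through the constants in the hypotheses.

**Lemma A.1.** *For $C_0$ large enough, $\mathbb M(|t|>\tau\mid\mathcal A)\to0$, and the laws of $t$ under $\mathsf P$ and $\mathbb M(\cdot\mid\mathcal A)$ are at $\mathcal W_1$-distance $o(1)$. Moreover, for every $Y=Y(\theta,z)\ge0$,*
$$\mathsf EY\le N^{1+o(1)}\sup_{|t|\le2\tau}\mu_\theta^mY.\tag{11}$$

*Proof.* By Assumption 3.2 and (4), $\sqrt n\|\mu_\theta-\mu_\star\|_{\mathcal P}\ge c_0\min(|t|,\sqrt n)$ on $\Theta$. The bounded differences inequality gives $\mu_\theta^m(\|Z\phi\|>1+y)\le e^{-y^2/2}$. So, for $C_0$ large and $|t|>\tau$,
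$$\mu_\theta^m(\mathcal A)\le e^{-c_1\min(|t|^2,n)}.$$
Integrating over $U$ and over its complement,
$$\mathbb M\big(|t|1\{|t|>\tau\}\mid\mathcal A\big)\le Cp_n^{-1}\big(n^{-d/2}e^{-c_1\tau^2}+\sqrt n\,e^{-c_1n}\big)\to0.$$
The $\mathcal W_1$-distance in question is at most three times the left side. The normalizing constant of $\mathsf P$ is eventually at least $\mathbb M(\mathcal A)/2\ge p_n/2$, and $\Pi(|t|\le2\tau)\le C\tau^dn^{-d/2}$. This gives (11). ∎

The next lemma bounds the bias created by selection. The exponential moment argument is the one used in adaptive data analysis (Russo and Zou, 2016).

**Lemma A.2.** *If $|e|\le C(\log n)M$, then $\mathsf E|Ze|\le(1+o(1))R_n\|e\|_2+o(1)$.*

*Proof.* Let $e^\flat=e1\{M\le n^{1/10}\}$. Uniformly on $U$, $\mu_\theta^m|Z(e-e^\flat)|=O(n^{-k})$ for every $k$. By (11), this part contributes $o(1)$.

Let $\sigma=\|e\|_2+n^{-1/5}$. By (4), $\mu_\theta e^2\le\sigma^2$ for $|t|\le2\tau$ and large $n$. Put $\beta=mR_n/(n\sigma)$. Under $\mu_\theta^m$, the variable $\beta Ze^\flat$ is a sum of $m$ independent centered terms. Each is uniformly $o(1)$ and has variance at most $R_n^2/n$. Hence
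$$\mu_\theta^m\exp(\beta|Ze^\flat|)\le2\exp\{(1+o(1))mR_n^2/(2n)\}=N^{1+o(1)}.$$
Jensen's inequality and (11) give $\beta\,\mathsf E|Ze^\flat|\le(2+o(1))\log N$. Equivalently, $\mathsf E|Ze^\flat|\le(1+o(1))R_n\sigma$. ∎

In the direction of the score there is asymptotically no selection bias, because acceptance depends on $z$ and not on $\theta$.

**Lemma A.3.** *Under $\mathsf P$, the law of $\sqrt{m/n}\,Z\psi$ converges to $\mathcal N(0,\sigma_\psi^2)$ in $\mathcal W_1$.*

*Proof.* Let $b=I_\star^{-1}c/\sigma_\psi$, so that $b^\top I_\star b=1$, and let $S=\sqrt m\,\hat\mu_z(b^\top\dot\ell_\theta)$. By Stein's method (Chen et al., 2011, Lemma 2.4), the $\mathcal W_1$-distance from the law of $S$ to $\mathcal N(0,1)$ is at most
$$\sup|\mathsf E\{S\varphi(S)-\varphi'(S)\}|,$$
where the supremum is over $\varphi\in C^1$ with $|\varphi|\le2$ and $|\varphi'|\le1$.

For each $z$, the function
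$$\theta\mapsto\chi(t/\tau)\,\varpi(\theta)\,\varphi(S)\prod_if_\theta(z_i)$$
has compact support, so its derivative in the direction $b$ integrates to zero. Integrate this identity over $z\in\mathcal A$, and divide by $\sqrt m$ and by the normalizing constant of $\mathsf P$. The derivative of $\chi(t/\tau)\varpi(\theta)$ is $O(\sqrt n/\tau)$, so
$$\mathsf E\big\{S\varphi(S)+\varphi'(S)\,\hat\mu_z(b^\top\ddot\ell_\theta b)\big\}=O(1/\tau).$$

Next apply (11) to $k$th powers and use the Marcinkiewicz–Zygmund inequality. This gives
$$\mathsf E|(\hat\mu_z-\mu_\theta)\ddot\ell_\theta|\le C_kN^{2/k}m^{-1/2},\qquad\mathsf E\big|S-\sqrt{m/n}\,Z\psi/\sigma_\psi\big|\le C_kN^{2/k}\tau n^{-1/2}.$$
Both bounds tend to zero if $k$ is large, since $\log N\lesssim\log n$. As $\mu_\theta(b^\top\ddot\ell_\theta b)\to-1$ uniformly on $|t|\le2\tau$, the result follows. ∎

The last lemma shows that perturbations strictly within the budget can be imitated.

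**Lemma A.4.** *Fix $\rho\in(0,1)$. Let $\theta=\theta_\star+t/\sqrt n$ with $|t|\le C\log n$, and let $w\in L^2_0$ with $\|w\|_2\le\rho R_n$. For large $n$ there is a probability measure $\tilde\mu$, absolutely continuous with respect to $\mu_\star$, such that*
$$\sqrt n\|\tilde\mu-\mu_\star\|_{TV}\le C(|t|+R_n),\qquad\sqrt n(\tilde\mu-\mu_\star)\phi=t^\top\dot\xi+Aw+O(n^{-1/9}),$$
*and, for every event $E$,*
$$\mu_\theta^m(E)\ge\tilde\mu^m(E)^{1/(1-\rho)}N^{-\rho-o(1)}.$$

*Proof.* Let $w^\flat=w1\{|w|\le R_nn^{1/8}\}$ and $\bar w=w^\flat-\mu_\theta w^\flat$, and put $\tilde\mu=(1+\bar w/\sqrt n)\mu_\theta$. We have $\mu_\star|w-w^\flat|\le R_nn^{-1/8}$. Together with (4), this gives the first two claims and also $\mu_\theta\bar w^2\le(\rho^2+o(1))R_n^2$.

Since $\bar w/\sqrt n\to0$ uniformly, a second-order expansion gives
$$\mu_\theta^m\Big[\Big(\frac{d\tilde\mu^m}{d\mu_\theta^m}\Big)^{1/\rho}\Big]\le\exp\Big\{(1+o(1))\frac{1-\rho}{\rho^2}\cdot\frac{m\rho^2R_n^2}{2n}\Big\}=N^{1-\rho+o(1)}.$$
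By Hölder's inequality, $\tilde\mu^m(E)\le\mu_\theta^m(E)^{1-\rho}N^{\rho(1-\rho)+o(1)}$, which is the last claim. ∎
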